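\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CH}{\mathcal H}
\newcommand{\CL}{\mathcal L}
\newcommand{\CT}{\mathcal T}
\newcommand{\CU}{\mathcal U}
\newcommand{\CN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Optimal Precomputed Bases for Low Rank Approximation of Smoothing Splines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low rank basis that is computed once and stored should work for whatever design it later meets. We determine how large such a basis must be. For a general reproducing kernel Hilbert space and general linear functionals, one sequence of independent sample paths of the Gaussian prior attains every regular rank bound that any precomputed basis attains, up to a constant factor and an additive logarithm. It does so simultaneously for all designs, sample sizes and smoothing parameters. For splines of order $m$ in dimension $d$ we find the exact order. Reproducing the fit for all designs with at most $k$ degrees of freedom takes rank $k\log(e+D/k)$, where $D=\lambda^{-d/(2m)}$ is the order of the largest possible degrees of freedom. Truncating the eigensystem, or restricting the fit to any other fixed subspace, takes at least the polynomially larger rank $D^{2m/(2m-d)}$.
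\end{abstract}

\section{Introduction}

A smoothing spline minimizes a penalized least squares (PLS) criterion over a reproducing kernel Hilbert space (RKHS). A direct solution for $n$ observations costs $O(n^3)$ operations (Wahba 1990), although the fit usually has far fewer than $n$ degrees of freedom. Low rank methods exploit this by fitting $K$ basis functions in $O(nK^2)$ operations.

Most of these methods build the basis from the design. Hastie (1996) and Bach (2026) approximate the smoother matrix, Wood (2003) truncates the eigendecomposition of the kernel matrix, and Kim and Gu (2004) sample representers. In kernel ridge regression, leverage score sampling and sketching bring the rank close to the degrees of freedom (Alaoui and Mahoney 2015, Cohen et al.\ 2016, Yang et al.\ 2017).

Xu and Wang (2019) proposed to compute the basis in advance. They truncate the eigensystem of the reproducing kernel, tabulate it on pre-selected points if necessary, and fit each new dataset as a linear mixed effect (LME) model. Their choice rests on the optimality of eigenspaces for the Kolmogorov width (Santin and Schaback 2016). That optimality concerns one reference measure, whereas a stored basis must serve many designs. This raises two questions: which basis should be stored, and how large must it be?

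Existing results on data-independent bases are of two kinds. Random Fourier features (Avron et al.\ 2017), oblivious sketches (Ahle et al.\ 2020) and regression on Gaussian sample paths (Maillard and Munos 2012) succeed with high probability for one design that is independent of the basis. Quadrature features (Shustin and Avron 2021) and fixed subspaces (Rokhlin and Karapetyants 2026) can serve all designs, but their rank is set by a worst case approximation error and does not follow the degrees of freedom. We know of no result that identifies the smallest rank of a precomputed basis.

We answer both questions. First, for a general model, we show that sample paths of the prior form an optimal precomputed basis (Theorems~\ref{thm:upper} and~\ref{thm:converse}). They are obtained by mixing the eigenfunctions at random instead of truncating them. Second, for polynomial and thin-plate splines, we prove matching upper and lower bounds of order $k\log(e+D/k)$ (Theorem~\ref{thm:law}). In particular, a single basis of rank $O(D)$ reproduces the spline on every design. Third, we show that every fixed subspace with the original penalty, including the eigenspace, is polynomially worse (Theorem~\ref{thm:subspace}).

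The last gap is a statistical counterpart of the gap between Kolmogorov and linear widths in the uniform norm (Kashin 1977). The logarithm parallels that of Garnaev and Gluskin (1984), and our packing arguments adapt the standard lower bound in compressed sensing (Foucart and Rauhut 2013). The upper bounds reduce an arbitrary design with $k$ degrees of freedom to designs with $4k$ points, using a volume sampling identity of Schreurs et al.\ (2020). They also use the deviation inequality of Liaw et al.\ (2017) and adaptive partitions in the manner of Birman and Solomyak (1967).

Section~\ref{sec:general} treats the general model and gives error bounds. Section~\ref{sec:sobolev} determines the optimal rank in Sobolev spaces. Section~\ref{sec:table} constructs the basis from pre-selected points, and Section~\ref{sec:compare} compares the methods. All proofs are in the appendices.

\section{Low Rank Approximation with a Precomputed Basis}\label{sec:general}

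We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the RKHS norm or the spectral norm of a matrix. The order $\preceq$ is the positive semidefinite order. Positive constants $c$ and $C$ may change from line to line, and in this section they are absolute.

\subsection{Smoothing spline and precomputed bases}

Let $\CH=\CH_0\oplus\CH_1$ be an RKHS with $\CH_0=\operatorname{span}\{\phi_1,\ldots,\phi_p\}$, and let $P_1$ be the projection onto $\CH_1$. Let $\{\CL_t:t\in\CT\}$ be the bounded linear functionals that may be observed. Denote by $\xi_t\in\CH_1$ the representer of $\CL_t$ on $\CH_1$, and put $\bm\phi(t)=(\CL_t\phi_1,\ldots,\CL_t\phi_p)^\top$. A \emph{design} is any finite sequence $t_1,\ldots,t_n$ in $\CT$, with repetitions allowed. The observations are
\[
y_i=\CL_{t_i}f+\zeta_i,\qquad i=1,\ldots,n,
\]
where the errors are uncorrelated with mean zero and variance $\sigma^2$. The smoothing spline $\hat f$ minimizes
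\[
\sum_{i=1}^n(y_i-\CL_{t_i}f)^2+n\lambda\|P_1f\|^2 .
\]

Let $\Sigma=\{\langle\xi_{t_i},\xi_{t_j}\rangle\}_{i,j=1}^n$ and $M=\Sigma+n\lambda I$. Let $T$ have rows $\bm\phi(t_i)^\top$. Whenever we speak of a fit, $T$ is assumed to have full column rank. A \emph{contrast} is a vector $\bm c$ with $T^\top\bm c=\bm 0$, and the columns of $Q_2$ are an orthonormal basis of the contrasts. The fitted values are $A\bm y$, where
\begin{equation}\label{eq:hat}
I-A=n\lambda Q_2(Q_2^\top MQ_2)^{-1}Q_2^\top,
\end{equation}
and the minimum of the PLS is $\bm y^\top(I-A)\bm y$ (Wahba 1990). We define the degrees of freedom of the design as
\[
\df(\lambda)=\tr(\Sigma M^{-1}).
\]
They satisfy $\df(\lambda)\le n$ and $\df(\lambda)\le\tr A\le\df(\lambda)+p$.

A \emph{precomputed basis} of rank $K$ is an arbitrary map $\bm z:\CT\to\R^K$. Given a design, let $Z$ have rows $\bm z(t_i)^\top$, and minimize the LME criterion
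\begin{equation}\label{eq:lme}
|\bm y-T\bm d-Z\bm b|^2+n\lambda|\bm b|^2 .
\end{equation}
Any fixed positive definite penalty on $\bm b$ can be absorbed into $\bm z$. We denote the resulting estimate $\bm\phi(t)^\top\bm d+\bm z(t)^\top\bm b$ by $\CL_t\tilde f$. Its smoother matrix $\tilde A$ is given by \eqref{eq:hat} with $\tilde M=ZZ^\top+n\lambda I$ in place of $M$.

For an integer $k\ge1$, call $\bm z$ \emph{$(k,\lambda,\eps)$-accurate} if
\begin{equation}\label{eq:acc}
(1-\eps)M\preceq\tilde M\preceq(1+\eps)M
\end{equation}
for every design, of every size, with $\df(\lambda)\le k$. For a single design, \eqref{eq:acc} is the spectral approximation of Avron et al.\ (2017). Let $K_\eps(k,\lambda)$ be the least $K\ge1$ for which such a basis exists. In this definition the basis may be tailored to $k$, $\lambda$ and $\eps$.

\subsection{Low rank approximation via eigensystem mixing}

Assume that $\CT$ is a separable metric space, that $t\mapsto\xi_t$ is continuous, and that the centered Gaussian process $G$ with covariance $\langle\xi_s,\xi_t\rangle$ has continuous paths. This process is the prior in the Bayes model of the spline. Take independent copies $G_1,G_2,\ldots$ and define the \emph{prior basis}
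\[
\bm z_K(t)=K^{-1/2}(G_1(t),\ldots,G_K(t))^\top .
\]
For evaluational functionals and a kernel with eigensystem $(\delta_j,\Phi_j)$, we have $G_l=\sum_j\delta_j^{1/2}X_{jl}\Phi_j$ with independent standard normal $X_{jl}$. Truncation uses the first $K$ columns of the identity matrix where the prior basis uses $K^{-1/2}X$.

The required rank is governed by
\[
W(r,\lambda)=\E\sup_{t_1,\ldots,t_r}\big\{\bm g^\top(\Sigma+r\lambda I)^{-1}\bm g\big\}^{1/2},
\qquad \bm g=(G(t_1),\ldots,G(t_r))^\top,
\]
where $\Sigma$ belongs to the design $t_1,\ldots,t_r$. For one fixed design, the quadratic form has mean $\df(\lambda)$. Thus $W^2$ measures the degrees of freedom when the design is chosen after the sample path has been seen.

\begin{theorem}\label{thm:upper}
Let $0<\eta<1$. With probability at least $1-\eta$, the following holds for all integers $k,K\ge1$, all $\lambda>0$ and all $0<\eps<1$. The prior basis $\bm z_K$ is $(k,\lambda,\eps)$-accurate whenever
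\[
K\ge C\eps^{-2}\Big\{W(4k,\lambda)^2+\log\frac{2k}{\eps\eta}\Big\}.
\]
\end{theorem}

The next theorem is a converse. Call a positive function $\kappa(k,\lambda)$, defined for $k\ge1$ and $0<\lambda\le1$, \emph{regular} if there are $B\ge1$ and $0\le\theta<1$ such that
\[
\kappa(2k,\lambda)\le B\kappa(k,\lambda),\qquad
\kappa(k,\tau\lambda)\le B\tau^{-\theta}\kappa(k,\lambda)\quad(0<\tau\le1).
\]

\begin{theorem}\label{thm:converse}
For all $r\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:converse}
W(r,\lambda)\le C\sum_{j\ge1}2^{-j}\big\{j\,K_{1/2}(2r,4^{-j}\lambda/8)\big\}^{1/2}.
\end{equation}
Suppose that $K_{1/2}(k,\lambda)\le\kappa(k,\lambda)$ for all $k\ge1$ and $\lambda\le1$, with $\kappa$ regular. Then, on the event of Theorem~\ref{thm:upper}, $\bm z_K$ is $(k,\lambda,\eps)$-accurate whenever $\lambda\le1$ and
\[
K\ge C_{B,\theta}\,\eps^{-2}\Big\{\kappa(k,\lambda)+\log\frac{2k}{\eps\eta}\Big\}.
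\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:general}.

\medskip\noindent\textbf{Remarks:}
\begin{enumerate}
\item The constant $C_{B,\theta}$ depends on neither the kernel nor the functionals. Competing bases may be redesigned for each $k$ and $\lambda$, while the prior basis uses one sequence of functions throughout. No bound on the eigenfunctions is assumed.
\item The event in Theorem~\ref{thm:upper} does not involve the design. The design may therefore be chosen sequentially from earlier fits that used the same basis, and $\lambda$ may be chosen from the data.
\item Some regularity is necessary. Let $\xi_1,\ldots,\xi_N$ be orthogonal with squared norm $\lambda$. At this one value of $\lambda$, the zero basis satisfies \eqref{eq:acc} with $\eps=1/2$. The prior basis must have $|\bm z_K(t)|^2\le2\lambda$ for all $N$ values of $t$, which is unlikely unless $K\ge c\log N$.
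\end{enumerate}

\subsection{Error Bounds}

Accuracy controls the estimate and its confidence intervals. Let
\begin{equation}\label{eq:krig}
v(t)=\min\Big\{\big\|\xi_t-\textstyle\sum_ia_i\xi_{t_i}\big\|^2+n\lambda|\bm a|^2:\ T^\top\bm a=\bm\phi(t)\Big\},
\end{equation}
so that $\sigma^2v(t)/(n\lambda)$ is the posterior variance of $\CL_tf$. Define $\tilde v(t)$ in the same way, with $\bm z$ in place of $\xi$.

\begin{theorem}\label{thm:error}
Let $\eps\le1/2$. If \eqref{eq:acc} holds for a design, then
\begin{equation}\label{eq:op}
|(\tilde A-A)\bm y|^2\le4\eps^2\,\bm y^\top(I-A)\bm y\quad\text{for all }\bm y,
\end{equation}
and hence $\|\tilde A-A\|\le2\eps$. If $\bm z$ is $(k+1,\lambda/2,\eps)$-accurate, then for every design with $\df(\lambda)\le k$, every $f\in\CH$ and every $t\in\CT$,
\begin{align*}
|\tilde v(t)-v(t)|&\le\eps\{v(t)+\lambda\},\\
\E(\CL_t\tilde f-\CL_t\hat f)^2&\le4\eps^2\{v(t)+\lambda\}\max\Big\{\|P_1f\|^2,\frac{\sigma^2}{n\lambda}\Big\},\\
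\frac1n\E|(\tilde A-A)\bm y|^2&\le4\eps^2\Big\{\lambda\|P_1f\|^2+\frac{\sigma^2(\tr A+1)}{n}\Big\}.
\end{align*}
The expectations are over the errors, with the basis, the design and $\lambda$ held fixed.
\end{theorem}

Appendix~\ref{app:error} contains the proof. The usual risk bound for the exact spline is $\lambda\|P_1f\|^2+\sigma^2\tr A/n$, so the last inequality makes the approximation error a small fraction of it.

\section{Optimal Rank for Polynomial and Thin-Plate Splines}\label{sec:sobolev}

From now on $\CT=[0,1]^d$, $\CL_xf=f(x)$, and $\CH=W_2^m([0,1]^d)$ with an integer $m>d/2$. The space $\CH_0$ consists of the polynomials of degree less than $m$, and
\[
cJ(f)\le\|P_1f\|^2\le CJ(f),\qquad J(f)=\sum_{\iota_1+\cdots+\iota_d=m}\int_{[0,1]^d}(\partial^{\iota}f)^2 .
\]
This covers polynomial splines, and thin-plate splines with design points in the cube. The process $G$ has continuous paths because $\CH$ embeds in a H\"older space. Constants may now depend on $m$, $d$ and the norm of $\CH$. Throughout, $0<\lambda\le1$ and
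\[
D=\lambda^{-d/(2m)},\qquad q=(m+1)^d .
\]

\subsection{Arbitrary precomputed bases}

\begin{theorem}\label{thm:law}
(a) Every design has $\df(\lambda)\le CD$, and $W(r,\lambda)^2\le Cr\log(e+D/r)$ for all $r\ge1$. Hence, on the event of Theorem~\ref{thm:upper}, $\bm z_K$ is $(k,\lambda,\eps)$-accurate whenever
\begin{equation}\label{eq:rank}
K\ge C\eps^{-2}\Big\{k\log\Big(e+\frac Dk\Big)+\log\frac1{\eps\eta}\Big\}.
\end{equation}

(b) There are constants $\eps_0,k_0,c>0$ with the following property. Let $k_0\le k\le D$. If a precomputed basis of rank $K$ satisfies $\|\tilde A-A\|\le\eps_0$ for every design with at most $k$ points, then $K\ge ck\log(e+D/k)$.

Consequently, for each fixed $\eps\le\eps_0/2$ and uniformly over $k_0\le k\le D$,
\[
K_\eps(k,\lambda)\asymp k\log\Big(e+\frac Dk\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:law}.

\medskip\noindent\textbf{Remarks:}
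\begin{enumerate}
\item Taking $k\asymp D$ shows that rank of order $D$ is necessary and sufficient to serve all designs. There is no logarithmic loss in this case. The bound $\df(\lambda)\le CD$ itself is known; see Janz et al.\ (2026).
\item A concentrated design has $k$ much smaller than $D$ and needs fewer of the stored functions. The factor $\log(e+D/k)$ is the price of not knowing where it is concentrated.
\item Part (b) asks only that the fitted values be close, which is weaker than \eqref{eq:acc}. Replicating all points of a design equally often changes neither $\df(\lambda)$ nor $\|\tilde A-A\|$, so the obstruction persists at arbitrarily large sample sizes.
\end{enumerate}

\subsection{Eigensystem truncation and other fixed subspaces}

Call $\bm z=(g_1,\ldots,g_K)^\top$ a \emph{subspace basis} if $g_1,\ldots,g_K$ are orthonormal in $\CH_1$. Then \eqref{eq:lme} is the original PLS restricted to $\CH_0\oplus\operatorname{span}\{g_1,\ldots,g_K\}$. Both methods of Xu and Wang (2019) have this form. So do the Nystr\"om method with fixed points and regression splines with fixed knots and the original penalty.

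\begin{theorem}\label{thm:subspace}
(a) For $0<\eps<1$, some subspace basis of rank at most $C(\eps\lambda)^{-d/(2m-d)}$ satisfies \eqref{eq:acc} for all designs.

(b) Take any subspace basis of rank $K$, any positive multiple $n_1$ of $q$, and any collection of at most $n_1$ points, possibly empty. One can add $n_1$ points, located at $q$ sites, and choose $f\in\CH$ with $\|P_1f\|=1$, so that the vector $\bm f$ of its values on the combined design of size $n$ satisfies
\[
\frac1n|\tilde A\bm f-\bm f|^2\ge c\Big(\frac\lambda K\Big)^{1-d/(2m)},\qquad
\frac1n|A\bm f-\bm f|^2\le\lambda .
\]
If $K\le c\lambda^{-d/(2m-d)}$, then $\|\tilde A-A\|\ge1/2$ for this design.

Consequently, for fixed $\eps\le1/5$ and all $k\ge q$, the least rank of a $(k,\lambda,\eps)$-accurate subspace basis is of order $\lambda^{-d/(2m-d)}=D^{2m/(2m-d)}$.
\end{theorem}

Appendix~\ref{app:subspace} gives the proof. A subspace of low rank loses almost all fine scale prior variance somewhere in the cube, and a cluster of observations placed there is oversmoothed. The prior basis retains this variance.

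\section{Construction from Pre-selected Points}\label{sec:table}

The prior basis does not require a known eigensystem. Divide the cube into cells of side $h$, with $1/h$ an integer. Let $s_1,\ldots,s_N$ be the grid of spacing $h/m$, so that each closed cell contains $q$ grid points. Let $V\Gamma V^\top$ be the eigendecomposition of the kernel matrix on this grid. Store the $N\times K$ table
\[
K^{-1/2}\,V\Gamma^{1/2}X,
\]
where $X$ has independent standard normal entries. Its rows have the joint law of $\bm z_K(s_1)^\top,\ldots,\bm z_K(s_N)^\top$, and we identify the two. Define $\check{\bm z}_K(x)$ by tensor product Lagrange interpolation of the $q$ rows that belong to the cell of $x$.

\begin{theorem}\label{thm:table}
On the event of Theorem~\ref{thm:upper}, $\check{\bm z}_K$ is $(k,\lambda,\eps)$-accurate whenever $h^{2m-d}\le c\eps^2\lambda$ and \eqref{eq:rank} holds with a sufficiently large constant.
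\end{theorem}

This is proved in Appendix~\ref{app:table}. The table has $N=O((\eps^2\lambda)^{-d/(2m-d)})$ rows, but $N$ affects only the precomputation and the storage. For each dataset, forming $Z$ takes $O(nK)$ operations and solving \eqref{eq:lme} takes $O(nK^2+K^3)$.

\section{Comparison of Methods}\label{sec:compare}

Table~\ref{tab:rank} lists the ranks needed to serve all designs at a fixed small accuracy, with the usual choice $\lambda\asymp n^{-2m/(2m+d)}$. For thin-plate splines in three dimensions, a fixed subspace needs more basis functions than there are observations.

\begin{table}[ht]
\centering
\caption{Order of the smallest rank that serves all designs.}\label{tab:rank}
\begin{tabular}{lccc}
\toprule
Spline & $(m,d)$ & Best fixed subspace & Prior basis (optimal)\\
\midrule
Linear & $(1,1)$ & $n^{2/3}$ & $n^{1/3}$\\
Cubic & $(2,1)$ & $n^{4/15}$ & $n^{1/5}$\\
Thin-plate & $(2,2)$ & $n^{2/3}$ & $n^{1/3}$\\
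Thin-plate & $(2,3)$ & $n^{12/7}$ & $n^{3/7}$\\
\bottomrule
\end{tabular}
\end{table}

These comparisons concern the worst design. They are consistent with the good performance of truncation on equally spaced points reported by Xu and Wang (2019). Two questions remain open. We have not determined the optimal dependence on $\eps$. Also, the lower bound in Theorem~\ref{thm:law} concerns the criterion \eqref{eq:lme}, and it does not cover methods that store the functions but rebuild the penalty matrix from the design.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels, \emph{Proc. SODA}.

Alaoui, A. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees, \emph{Advances in Neural Information Processing Systems} 28.

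Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees, \emph{Proc. ICML}.

Bach, P. (2026). Truly optimal low rank thin plate spline smoothing using a truncated Demmler--Reinsch basis, arXiv:2609.30046.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sbornik} 73.

Cohen, M. B., Nelson, J. and Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank, \emph{Proc. ICALP}.

Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser.

Garnaev, A. Y. and Gluskin, E. D. (1984). The widths of a Euclidean ball, \emph{Dokl. Akad. Nauk SSSR} 277.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction, \emph{Proc. SODA}.

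Hastie, T. (1996). Pseudosplines, \emph{J. Roy. Statist. Soc. B} 58.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain, arXiv:2608.24450.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41.

Kim, Y.-J. and Gu, C. (2004). Smoothing spline Gaussian regression: more scalable computation via efficient approximation, \emph{J. Roy. Statist. Soc. B} 66.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets, \emph{Geometric Aspects of Functional Analysis}, Springer. Numbering as in arXiv:1603.00897.

Maillard, O.-A. and Munos, R. (2012). Linear regression with random projections, \emph{J. Mach. Learn. Res.} 13.

Rokhlin, D. B. and Karapetyants, G. A. (2026). Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation, arXiv:2604.25021.

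Santin, G. and Schaback, R. (2016). Approximation of eigenfunctions in kernel-based spaces, \emph{Adv. Comput. Math.} 42.

Schreurs, J., Fanuel, M. and Suykens, J. A. K. (2020). Ensemble kernel methods, implicit regularization and determinantal point processes, arXiv:2006.13701.

Shustin, P. F. and Avron, H. (2021). Gauss--Legendre features for Gaussian process regression, arXiv:2101.01137.

Vershynin, R. (2018). \emph{High-Dimensional Probability}, Cambridge University Press.

Wahba, G. (1990). \emph{Spline Models for Observational Data}, SIAM.

Wood, S. N. (2003). Thin plate regression splines, \emph{J. Roy. Statist. Soc. B} 65.

Xu, D. and Wang, Y. (2019). Low rank approximation for smoothing spline via eigensystem truncation, arXiv:1911.10434.

Yang, Y., Pilanci, M. and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression, \emph{Ann. Statist.} 45.
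\par}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:converse}}\label{app:general}

Let $[t]$ be the point mass at $t$. For a finite combination $\nu=\sum_ia_i[t_i]$, write $\xi(\nu)=\sum_ia_i\xi_{t_i}$, and define $G(\nu)$ and $\bm z(\nu)$ likewise. Let
\[
\CU_r(\lambda)=\Big\{\nu=\sum_{i=1}^ra_i[t_i]:\ \|\xi(\nu)\|^2+r\lambda|\bm a|^2\le1\Big\}.
\]
Maximizing over $\bm a$ shows that $W(r,\lambda)=\E\sup_{\nu\in\CU_r(\lambda)}G(\nu)$. Both $\xi(\nu)$ and $G(\nu)$ are continuous in the points and coefficients, which range over a separable metric space. All suprema below can therefore be taken over countable sets, and inequalities for finite sets extend to them by monotone convergence.

We use two known inequalities. First, let $\mathcal C$ be a set of combinations with $\|\xi(\nu)\|\le1$, and let $u\ge0$. Then, with probability at least $1-e^{-u^2}$,
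\begin{equation}\label{eq:dev}
\sup_{\nu\in\mathcal C}\big|\,|\bm z_K(\nu)|-\|\xi(\nu)\|\,\big|\le CK^{-1/2}\Big\{\E\sup_{\nu\in\mathcal C}G(\nu)+u\Big\}.
\end{equation}
For finite $\mathcal C$ this is Theorem 1.4 of Liaw et al.\ (2017), since the vectors $K^{1/2}\bm z_K(\nu)$ are distributed as the images of the $\xi(\nu)$ under a standard Gaussian matrix. Second, let $\CN(\tau)$ be the least number of balls of radius $\tau$ that cover $\xi(\CU_r(\lambda))$, a subset of the unit ball of $\CH_1$. Dudley's inequality (Vershynin 2018, Section 8.1) gives
\begin{equation}\label{eq:dudley}
W(r,\lambda)\le C\sum_{j\ge1}2^{-j}\{\log\CN(2^{-j})\}^{1/2}.
\end{equation}
We also use the volume bound: a ball of radius $R$ in $\R^K$ contains at most $(1+2R/\tau)^K$ points with mutual distances at least $\tau$.

\begin{lemma}\label{lem:reduce}
If a design has $\df(\lambda)\le k$ and $\bm c^\top M\bm c\le1$, then $5^{-1/2}\sum_ic_i[t_i]$ lies in the convex hull of $\CU_{4k}(\lambda)$.
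\end{lemma}

\begin{proof}
Put $r=4k$. For an $r$-tuple $S$ of indices, with repetitions allowed, let $\Sigma_S$ and $\bm y_S$ be the corresponding matrix and vector. We claim that for all $\bm y\in\R^n$,
\begin{equation}\label{eq:sub}
\bm y^\top M^{-1}\bm y\le5\max_S\,\bm y_S^\top(\Sigma_S+r\lambda I)^{-1}\bm y_S .
\end{equation}
The left side is the squared support function of $\{\bm c:\bm c^\top M\bm c\le1\}$. The term indexed by $S$ is the squared support function of $\{\bm a:\bm a^\top(\Sigma_S+r\lambda I)\bm a\le1\}$, mapped into $\R^n$ by adding $a_l$ to coordinate $S_l$. Thus \eqref{eq:sub} implies the lemma.

The left side of \eqref{eq:sub} equals $\min_{g\in\CH_1}\{(n\lambda)^{-1}\sum_i(y_i-\langle g,\xi_{t_i}\rangle)^2+\|g\|^2\}$. Hence replicating all pairs $(t_i,y_i)$ equally often changes neither side of \eqref{eq:sub}. It also leaves $\df(\lambda)$ unchanged, so we may assume $n>r$.

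Let $F=\Sigma+k\lambda I$ have eigenvalues $\gamma_1\ge\cdots\ge\gamma_n>0$ and orthonormal eigenvectors $\bm v_i$. Since $\min(x,n\lambda)\le2n\lambda x/(x+n\lambda)$ for $x\ge0$, we have $\sum_j\min(\gamma_j,n\lambda)\le3kn\lambda$. If $j_0$ eigenvalues exceed $n\lambda$, it follows that
\[
j_0\le3k,\qquad\sum_{j>j_0}\gamma_j\le(3k-j_0)n\lambda .
\]
Let $e_l$ be the $l$th elementary symmetric polynomial, and let $\gamma_{-i}$ denote the eigenvalues with $\gamma_i$ omitted. Every monomial of $e_r(\gamma_{-i})$ has at least $r-j_0$ factors with index above $j_0$. As in Guruswami and Sinop (2012), this gives
\[
(r-j_0)e_r(\gamma_{-i})\le(3k-j_0)n\lambda\,e_{r-1}(\gamma_{-i}).
\]
Therefore
\begin{equation}\label{eq:sym}
e_r(\gamma)=\gamma_ie_{r-1}(\gamma_{-i})+e_r(\gamma_{-i})\le(\gamma_i+n\lambda)e_{r-1}(\gamma_{-i}).
\end{equation}

The sum of the principal $r\times r$ minors of a symmetric matrix is invariant under orthogonal conjugation. Differentiate this sum for $F+\tau\bm y\bm y^\top$ at $\tau=0$, once in the standard basis and once in the basis $\bm v_i$. We obtain the identity of Schreurs et al.\ (2020),
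\[
\sum_{\#S=r}\det(F_S)\,\bm y_S^\top F_S^{-1}\bm y_S=\sum_ie_{r-1}(\gamma_{-i})(\bm v_i^\top\bm y)^2,
\]
where $S$ now runs over subsets. The weights $\det(F_S)$ are positive and sum to $e_r(\gamma)$. By \eqref{eq:sym}, some $S$ satisfies
\[
\bm y_S^\top F_S^{-1}\bm y_S\ge\bm y^\top(F+n\lambda I)^{-1}\bm y .
\]
Finally, $F+n\lambda I\preceq\frac54M$ and $\Sigma_S+r\lambda I\preceq4F_S$, which proves \eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For integers $r,l\ge1$, let $\mathcal C_{r,l}$ be the convex hull of $0$ and all $\CU_r(\lambda)$ with $W(r,\lambda)^2\le l$. The sets $\CU_r(\lambda)$ increase as $\lambda$ decreases, so $\E\sup_{\mathcal C_{r,l}}G\le l^{1/2}$. Apply \eqref{eq:dev} for every triple $(K,r,l)$ with $u^2=\log(5K^2r^2l^2/\eta)$. The failure probabilities sum to $\eta(\pi^2/6)^3/5<\eta$. We work on the event that none of these inequalities fails.

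Given $k$ and $\lambda$, take $r=4k$ and $l=\lfloor W(r,\lambda)^2\rfloor+1$. The deviation on $\mathcal C_{r,l}$ is at most
\[
\rho=CK^{-1/2}\{W(4k,\lambda)^2+\log(2kK/\eta)\}^{1/2}.
\]
Since $K^{-1}\log K$ decreases for $K\ge3$, the assumed bound on $K$, with a large enough constant, gives $\rho\le\eps/7$.

Take a design with $\df(\lambda)\le k$ and a vector with $\bm c^\top M\bm c=1$. By Lemma~\ref{lem:reduce}, $|Z^\top\bm c|$ and $(\bm c^\top\Sigma\bm c)^{1/2}$ differ by at most $\sqrt5\rho$. The second of these numbers is at most $1$, so
\[
|\bm c^\top(\tilde M-M)\bm c|\le2\sqrt5\rho+5\rho^2\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Fix $0<\tau<1$ and put $\lambda'=\tau^2\lambda/8$. Let $\bm z$ be a $(2r,\lambda',1/2)$-accurate basis of rank $K$. Then \eqref{eq:acc} holds at $\lambda'$ for every design with at most $2r$ points. Its upper inequality gives $|\bm z(\nu)|^2\le3/2$ for all $\nu\in\CU_r(\lambda)$.

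Let $\nu,\nu'\in\CU_r(\lambda)$ have coefficient vectors $\bm a,\bm a'$, and suppose $\|\xi(\nu)-\xi(\nu')\|\ge\tau$. Concatenate their designs and take $\bm c=(\bm a,-\bm a')$, so that $|\bm c|^2\le2/(r\lambda)$. The lower inequality in \eqref{eq:acc} gives
\[
|\bm z(\nu)-\bm z(\nu')|^2\ge\frac{\tau^2}2-r\lambda'|\bm c|^2\ge\frac{\tau^2}4 .
\]
By the volume bound, a $\tau$-separated subset of $\xi(\CU_r(\lambda))$ has at most $(6/\tau)^K$ points. Hence
\[
\log\CN(\tau)\le K_{1/2}(2r,\tau^2\lambda/8)\log(6/\tau),
\]
and \eqref{eq:dudley} gives \eqref{eq:converse}.

Under the regularity assumption, $K_{1/2}(8k,4^{-j}\lambda/8)\le8B^44^{j\theta}\kappa(k,\lambda)$. The series $\sum_jj^{1/2}2^{-j(1-\theta)}$ converges, so $W(4k,\lambda)^2\le C_{B,\theta}\kappa(k,\lambda)$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:error}}\label{app:error}

By \eqref{eq:hat} and \eqref{eq:acc},
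\[
(1+\eps)^{-1}(I-A)\preceq I-\tilde A\preceq(1-\eps)^{-1}(I-A).
\]
Thus $\tilde A-A=(I-A)^{1/2}E(I-A)^{1/2}$ for a matrix $E$ with $\|E\|\le2\eps$. Since $I-A\preceq I$, this proves \eqref{eq:op}. We also record a consequence of \eqref{eq:hat}:
\begin{equation}\label{eq:bmb}
(I-A)M(I-A)=n\lambda(I-A).
\end{equation}

For the remaining bounds, append $n$ copies of $t$ to the design and use the parameter $\lambda/2$. The ridge $n\lambda$ is unchanged, and the operator $\sum_i\xi_{t_i}\otimes\xi_{t_i}$ receives a positive term of rank one. By interlacing, the degrees of freedom increase by at most one. So \eqref{eq:acc} holds for the enlarged design. For $\bm u=(a_0,\bm a)\in\R^{n+1}$, define
\[
\Psi(\bm u)=\Big\|a_0\xi_t-\sum_ia_i\xi_{t_i}\Big\|^2+n\lambda|\bm a|^2+\lambda a_0^2,
\]
and define $\tilde\Psi$ with $\bm z$ in place of $\xi$. Applying \eqref{eq:acc} to the vector $(-\bm a,a_0/n,\ldots,a_0/n)$ gives $|\tilde\Psi-\Psi|\le\eps\Psi$. The case $a_0=0$ is \eqref{eq:acc} for the original design. Minimizing subject to $a_0=1$ and $T^\top\bm a=\bm\phi(t)$ gives the bound on $\tilde v(t)-v(t)$.

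Let $\bm a$ be the minimizer in \eqref{eq:krig}. Then $M\bm a-(\langle\xi_t,\xi_{t_i}\rangle)_{i=1}^n$ lies in the range of $T$. The coefficients of the spline satisfy $\bm y=T\bm d+M\bm c$ with $\bm c$ a contrast, so
\[
\bm a^\top\bm y=\bm\phi(t)^\top\bm d+\sum_ic_i\langle\xi_t,\xi_{t_i}\rangle=\CL_t\hat f .
\]
In the same way, the minimizer $\tilde{\bm a}$ for $\tilde v(t)$ satisfies $\tilde{\bm a}^\top\bm y=\CL_t\tilde f$.

Put $\bm u=(1,\bm a)$ and $\bm\delta=(0,\tilde{\bm a}-\bm a)$. In terms of the associated bilinear forms, optimality gives $\Psi(\bm u,\bm\delta)=0$ and $\tilde\Psi(\bm u+\bm\delta,\bm\delta)=0$. Therefore
\[
(1-\eps)\Psi(\bm\delta)\le\tilde\Psi(\bm\delta)=(\Psi-\tilde\Psi)(\bm u,\bm\delta)\le\eps\{\Psi(\bm u)\Psi(\bm\delta)\}^{1/2}.
\]
Since $\Psi(\bm u)=v(t)+\lambda$, we obtain
\begin{equation}\label{eq:weights}
\Big\|\sum_i(\tilde a_i-a_i)\xi_{t_i}\Big\|^2+n\lambda|\tilde{\bm a}-\bm a|^2\le4\eps^2\{v(t)+\lambda\}.
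\end{equation}
The vector $\tilde{\bm a}-\bm a$ is a contrast. So $(\tilde{\bm a}-\bm a)^\top\bm y$ has mean $\langle\sum_i(\tilde a_i-a_i)\xi_{t_i},P_1f\rangle$ and variance $\sigma^2|\tilde{\bm a}-\bm a|^2$. The pointwise bound follows from \eqref{eq:weights}.

For $t=t_i$, the vectors $\bm a$ and $\tilde{\bm a}$ are the $i$th columns of $A$ and $\tilde A$. By \eqref{eq:bmb},
\[
v(t_i)=\{(I-A)\Sigma(I-A)+n\lambda A^2\}_{ii}=n\lambda A_{ii}.
\]
Summing \eqref{eq:weights} over $i$ gives $\tr\{(\tilde A-A)^2\}\le4\eps^2(\tr A+1)$, which bounds the variance in the last inequality of the theorem. For the bias, apply \eqref{eq:op} to $\bm f=(\CL_{t_i}f)_{i=1}^n$ and use $\bm f^\top(I-A)\bm f\le n\lambda\|P_1f\|^2$. \qed

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

Put $\alpha=m-d/2>0$. For a cube $Q$ of side $h_Q$, let $J_Q$ be the part of $J$ integrated over $Q$, and let $\Pi_Q$ be the $L_2(Q)$ projection onto the polynomials of degree less than $m$. The Sobolev and Poincar\'e inequalities on the unit cube give, after scaling,
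\begin{equation}\label{eq:local}
\sup_Q|f-\Pi_Qf|^2\le Ch_Q^{2\alpha}J_Q(f).
\end{equation}
In a partition $\mathcal P$ into cubes, each boundary point is assigned to one cube. Let $E_{\mathcal P}\subset\CH_1$ be the span of the representers of the functionals $f\mapsto(\Pi_Qf)(x)$, for $Q\in\mathcal P$ and $x\in Q$. Its dimension is at most $p\,\#\mathcal P$. For the partition into $h^{-d}$ equal cells, call this space $E_h$. By \eqref{eq:local},
\begin{equation}\label{eq:Eh}
\dim E_h\le ph^{-d},\qquad\sup_x\operatorname{dist}(\xi_x,E_h)^2\le Ch^{2\alpha}.
\end{equation}

\begin{proof}[Proof of part (a)]
With $\Lambda=n^{-1}\sum_i\xi_{x_i}\otimes\xi_{x_i}$ we have $\df(\lambda)=\tr\{\Lambda(\Lambda+\lambda I)^{-1}\}$. Split this trace between $E_h$ and its orthogonal complement, bounding the operator by $I$ on the first and by $\Lambda/\lambda$ on the second. This gives $\df(\lambda)\le ph^{-d}+Ch^{2\alpha}/\lambda$. The choice $1/h=\lceil\lambda^{-1/(2m)}\rceil$ yields $\df(\lambda)\le CD$.

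To bound $W$, fix $0<\tau\le1$ and points $x_1,\ldots,x_r$. Let $n_Q$ count the points in a dyadic cube $Q$. Call $Q$ \emph{heavy} if
\[
n_Qh_Q^{2\alpha}>\tau^2r\lambda .
\]
The parent of a heavy cube is heavy. The number of heavy cubes of side $2^{-j}$ is at most
\[
\min\big\{2^{jd},\ r,\ 2^{-2\alpha j}/(\tau^2\lambda)\big\}.
\]
The levels at which the first or third entry is at most $r$ contribute at most $Cr$ cubes, by summing geometric series. The other levels satisfy $r^{1/d}<2^j<(\tau^2r\lambda)^{-1/(2\alpha)}$. The ratio of these endpoints is $\tau^{-1/\alpha}(D/r)^{m/(\alpha d)}$. So the total number of heavy cubes is at most
\[
H=Cr\log(e+D/r)\log(e/\tau).
\]

Start from the unit cube and split every heavy cube into its $2^d$ children. This produces a tree with at most $2^dH+1$ nodes. Its leaves form a partition $\mathcal P$ into cubes that are not heavy. The tree is determined by one bit for each node in depth-first order, so at most $e^{CH}$ partitions arise as the points vary.

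Let $\nu=\sum_ia_i[x_i]\in\CU_r(\lambda)$, and let $Q_i\in\mathcal P$ contain $x_i$. For $f\in\CH_1$, the Cauchy--Schwarz inequality and \eqref{eq:local} give
\[
\Big|\sum_ia_i(f-\Pi_{Q_i}f)(x_i)\Big|^2\le\frac C{r\lambda}\sum_{Q\in\mathcal P}n_Qh_Q^{2\alpha}J_Q(f)\le C\tau^2\|f\|^2 .
\]
Hence $\xi(\nu)$ is within $C\tau$ of its projection onto $E_{\mathcal P}$, which lies in the unit ball. The unit ball of each $E_{\mathcal P}$ is covered by $(3/\tau)^{CH}$ balls of radius $\tau$. Taking the union over $\mathcal P$ and rescaling $\tau$, we get
\[
\log\CN(\tau)\le Cr\log(e+D/r)\log^2(e/\tau).
\]
Now \eqref{eq:dudley} gives the bound on $W$, and Theorem~\ref{thm:upper} gives \eqref{eq:rank}.
\end{proof}

The lower bounds use the following construction. Place the $q$ points $\{1,\ldots,m+1\}^d/(m+2)$ in the unit cube. They determine the polynomials of degree less than $m$, and $q>p$, so they carry a unit contrast $\bm w$. Divide the cube into $N_h=h^{-d}$ equal cells. Put a scaled copy $x_{i1},\ldots,x_{iq}$ of this pattern in cell $i$, and write $\Delta_if=\sum_lw_lf(x_{il})$. For a nonempty set $S$ of cells, \emph{design $S$} consists of their $q\,\#S$ pattern points.

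\begin{lemma}\label{lem:cells}
There is a constant $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] $\sum_i(\Delta_if)^2\le C_1h^{2\alpha}\|f\|^2$ for all $f\in\CH_1$.
\item[(ii)] Any data $\bm y$ on design $S$ are interpolated by a function $f$ supported in the interiors of those cells, with $\sup|f|\le|\bm y|$ and $q\|P_1f\|^2\le C_1h^{-2\alpha}|\bm y|^2$. Hence $I-A\preceq C_1\lambda h^{-2\alpha}(\#S)I$ on this design.
\item[(iii)] On any design, a unit contrast $\bm c$ satisfies
\[
\bm c^\top(I-A)\bm c\ge\frac{n\lambda}{\bm c^\top M\bm c},\qquad
\bm c^\top\tilde A\bm c\le\frac{|Z^\top\bm c|^2}{n\lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:local}, because $\Delta_i$ annihilates $\CH_0$. For (ii), center a scaled copy of a fixed smooth bump of height one at each pattern point, with disjoint supports. Each copy has $J=Ch^{-2\alpha}$. Their combination with coefficients $y_i$ is the required $f$, and $\bm y^\top(I-A)\bm y\le n\lambda\|P_1f\|^2$. The first inequality in (iii) follows from \eqref{eq:hat} and the Cauchy--Schwarz inequality. The same inequality for $\tilde A$ and $\tilde M$, together with $1-(1+x)^{-1}\le x$, gives the second.
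\end{proof}

\begin{proof}[Proof of part (b)]
Define $\eps_0$ by $2\eps_0=(1+8\cdot4^\alpha C_1^2)^{-1}$, so that $\eps_0\le1/4$. Let $\beta>0$ be a small constant with $2q\beta\le1$ and $8C_1\beta\le1$. Put $k_0=1/\beta$ and $r=\lfloor\beta k\rfloor\ge\beta k/2$. Since $8C_1r\lambda\le D\lambda\le1$, we can choose $h$, with $1/h$ an integer, such that
\[
8C_1r\lambda\le h^{2\alpha}\le8\cdot4^\alpha C_1r\lambda .
\]
Then $N_h/r\ge c_1(D/r)^{m/\alpha}\ge c_1D/(\beta k)$, where $c_1$ does not depend on $\beta$. Take $\beta$ so small that
\begin{equation}\label{eq:ratio}
N_h/r\ge2^{8/\eps_0^2}D/k\ge e+D/k .
\end{equation}

A design $S$ with $\#S\le2r$ has at most $k$ points. By Lemma~\ref{lem:cells}(ii) it has $A\succeq\frac34I$, and therefore $\tilde A\succeq\frac12I$. By (iii), if $r\le\#S\le2r$, every contrast on design $S$ satisfies
\begin{equation}\label{eq:lowerZ}
|Z^\top\bm c|^2\ge\tfrac12qr\lambda|\bm c|^2 .
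\end{equation}

Now let $\#S=r$. Let $\bm u_S$ be the unit contrast equal to $r^{-1/2}\bm w$ on each cell of $S$. By (i), $\bm u_S^\top\Sigma\bm u_S\le C_1h^{2\alpha}$, so (iii) gives $\bm u_S^\top(I-A)\bm u_S\ge2\eps_0$. Using the matrices of design $S$, define
\[
\bm c_S=(I-\tilde A)\bm u_S,\qquad\bm b_S=(qr\lambda)^{-1/2}Z^\top\bm c_S\in\R^K .
\]
Then $\bm c_S$ is a contrast and $\bm c_S^\top\bm u_S\ge\eps_0$. Identity \eqref{eq:bmb} for $\tilde A$ and $\tilde M$ gives
\[
|\bm c_S|^2+|\bm b_S|^2=\bm u_S^\top(I-\tilde A)\bm u_S\le1 .
\]

Suppose that two such sets satisfy $\#(S\cap S')\le\eps_0^2r/4$. Extend all vectors by zero to design $S\cup S'$, and let $\bm u'$ be the part of $\bm u_S$ on $S\setminus S'$. Then $|\bm u_S-\bm u'|\le\eps_0/2$ and $\bm c_{S'}^\top\bm u'=0$, so
\[
|\bm c_S-\bm c_{S'}|\ge\bm c_S^\top\bm u'\ge\eps_0/2 .
\]
Applying \eqref{eq:lowerZ} on design $S\cup S'$ gives $|\bm b_S-\bm b_{S'}|^2\ge\eps_0^2/8$.

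Let $\mathcal F$ be a maximal family of $r$-sets of cells with pairwise intersections of size at most $\eps_0^2r/4$. The volume bound gives $\#\mathcal F\le(1+6/\eps_0)^K$. On the other hand, a uniformly random $r$-set meets a fixed one in more than $\eps_0^2r/4$ cells with probability at most $2^r(r/N_h)^{\eps_0^2r/4}$. By maximality it meets some member of $\mathcal F$ in this way. With \eqref{eq:ratio}, this gives
\[
\#\mathcal F\ge2^{-r}(N_h/r)^{\eps_0^2r/4}\ge(N_h/r)^{\eps_0^2r/8}\ge(e+D/k)^{\eps_0^2r/8}.
\]
Comparing the two bounds proves $K\ge ck\log(e+D/k)$.
\end{proof}

The last assertion of the theorem follows from part (a) with $\eta=1/2$, and from part (b) together with the bound $\|\tilde A-A\|\le2\eps$ of Theorem~\ref{thm:error}.

\section{Proof of Theorem \ref{thm:subspace}}\label{app:subspace}

For (a), take an orthonormal basis of $E_h$ with $h^{2\alpha}\asymp\eps\lambda$, small enough that the squared distance in \eqref{eq:Eh} is at most $\eps\lambda$. Then $\Sigma-ZZ^\top$ is the Gram matrix of the components of the $\xi_{x_i}$ orthogonal to $E_h$. It is positive semidefinite with trace at most $\eps n\lambda$, which gives \eqref{eq:acc}.

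For (b), let $\beta\le1$ be a small positive constant. Let $h$ be the largest reciprocal of an integer with $h^{2m}\le\beta\lambda/K$, so that $h^{2m}\ge4^{-m}\beta\lambda/K$. By Lemma~\ref{lem:cells}(i), the average of $\sum_{j\le K}(\Delta_ig_j)^2$ over the cells is at most $C_1Kh^{2m}$. The average number of given points in a cell is at most $n_1h^d$. By Markov's inequality, some cell $i$ contains at most $3n_1h^d$ given points and satisfies
\[
\sum_{j\le K}(\Delta_ig_j)^2\le3C_1\beta\lambda .
\]
Add each pattern point of this cell $n_1/q$ times. The combined design has $n_1\le n\le2n_1$.

Let $\bm u$ equal $(q/n_1)^{1/2}w_l$ at the added copies of $x_{il}$ and zero at the given points. It is a unit contrast, and Lemma~\ref{lem:cells}(iii) gives
\[
|\tilde A\bm u|^2\le\bm u^\top\tilde A\bm u\le\frac{n_1}{qn\lambda}\sum_j(\Delta_ig_j)^2\le3C_1\beta .
\]
Let $f$ be the interpolant of $(q/n_1)^{1/2}\bm w$ on this cell from Lemma~\ref{lem:cells}(ii). Then
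\[
|\bm f-\bm u|^2\le3qh^d,\qquad n\|P_1f\|^2\le2C_1h^{-2\alpha}.
\]
Since $h^{2m}\le\beta$, we can fix $\beta$ so that $|\tilde A\bm u|$ and $|\bm f-\bm u|$ are at most $1/10$. Then $|(I-\tilde A)\bm f|\ge4/5$, and hence
\[
\frac1n|(I-\tilde A)\bm f|^2\ge ch^{2\alpha}\|P_1f\|^2\ge c(\lambda/K)^{\alpha/m}\|P_1f\|^2 .
\]
For the exact spline, $|(I-A)\bm f|^2\le\bm f^\top(I-A)\bm f\le n\lambda\|P_1f\|^2$. As $\alpha/m=1-d/(2m)$, dividing $f$ by $\|P_1f\|$ gives the two stated bias bounds.

Before this normalization we have $|\bm f|\le11/10$ and
\[
|(I-A)\bm f|^2\le2C_1\lambda h^{-2\alpha}\le C\lambda^{d/(2m)}K^{\alpha/m}.
\]
The right side is at most $1/100$ if $K\le c\lambda^{-d/(2\alpha)}$ with $c$ small. In that case $|(A-\tilde A)\bm f|\ge7/10\ge|\bm f|/2$.

For the last assertion, take no given points and $n_1=q$, so that $\df(\lambda)\le q$. Accuracy with $\eps\le1/5$ would force $\|\tilde A-A\|\le2/5$ by Theorem~\ref{thm:error}. This gives the lower bound on the rank, and part (a) gives the upper bound. \qed

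\section{Proof of Theorem \ref{thm:table}}\label{app:table}

It suffices to obtain \eqref{eq:acc} with $C\eps$ in place of $\eps$ when $h^{2\alpha}\le\eps^2\lambda$, and then to rescale $\eps$.

Let $\ell_j(x)$ be the Lagrange weights at $x$, and put $\nu_x=[x]-\sum_j\ell_j(x)[s_j]$. This combination has $q+1$ bounded coefficients and annihilates $\CH_0$. By \eqref{eq:local}, $\|\xi(\nu_x)\|^2\le Ch^{2\alpha}\le C\eps^2\lambda$.

Replacing $\lambda$ by $\eps^2\lambda$ multiplies $D$ by $\eps^{-d/m}$. Also $k\log(e+D/k)\ge\log(e+D)$. So if \eqref{eq:rank} holds with a large enough constant, Theorem~\ref{thm:law}(a) shows that $\bm z_K$ is both $(k,\lambda,\eps)$-accurate and $(q+1,\eps^2\lambda,1/2)$-accurate. The second property gives, for every $x$,
\[
|\bm z_K(x)-\check{\bm z}_K(x)|^2=|\bm z_K(\nu_x)|^2\le\tfrac32\{\|\xi(\nu_x)\|^2+C\eps^2\lambda\}\le C\eps^2\lambda .
\]

Take a design with $\df(\lambda)\le k$, and let $Z$ and $\check Z$ be the matrices of the two bases. If $\bm c^\top M\bm c=1$, then
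\[
|(\check Z-Z)^\top\bm c|\le C\eps(n\lambda)^{1/2}|\bm c|\le C\eps .
\]
The first property gives $|Z^\top\bm c|^2\le2$ and $|\bm c^\top(ZZ^\top-\Sigma)\bm c|\le\eps$. Therefore $|\bm c^\top(\check Z\check Z^\top-\Sigma)\bm c|\le C\eps$. \qed

\end{document}
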